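# Resilient Coresets of Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset for $k$-median ($z=1$) or $k$-means ($z=2$) is $\gamma$-resilient if distorting all distances by a factor $1\pm\xi$ changes the representatives of at most a $\gamma(\xi)$ fraction of the points in expectation. The construction of Bateni et al. (2026) has size exponential in the dimension, and its bound on $\gamma$ does not vanish with $\xi$. For any $\theta\in(0,1]$ we obtain $\gamma(\xi)=\theta\xi$, for all $\xi$ at once, with size $\tilde O(\theta^{-1}k\varepsilon^{-2}\min\{\varepsilon^{-z},k^{z/(z+2)}\})$ in every dimension. We show that this size is optimal in $k$, $\varepsilon$ and $\theta$ up to logarithmic factors. If the assignment to representatives must also be a constant-factor clustering, we obtain $\gamma(\xi)=O(\xi\min\{d,\log 2k\})$ at optimal size. We prove a matching lower bound on $\gamma$ in all but small dimensions.

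## 1. Introduction

Clustering is usually run on a summary of the data, and the data are usually known only approximately. Measuring the same objects again, or embedding them differently, changes every distance slightly. The clustering cost hardly moves, but the summary can change completely.

Ahmadian et al. (2024) proposed *resilience* to quantify this effect, and Bateni et al. (2026) extended it to coresets. For points in $[\Delta]^d$, the main theorem of Bateni et al. states that there is a $(k,\varepsilon)$-coreset with

$$\text{size } O\big(\varepsilon^{-d}k\log\Delta+d^{d/2}\varepsilon^{-2d-2}\log^2\Delta\big)\quad\text{and}\quad \gamma(\xi)=O\Big(\frac{\sqrt d\,(1+\xi)}{\log(1/\varepsilon)}\Big).$$

This bound on $\gamma$ stays away from zero as $\xi\to0$, and pushing it below $\theta$ makes the size bound exponential in $1/\theta$. Without resilience, the optimal size in unrestricted dimension is $\tilde\Theta(M)$ (Huang et al., 2024; Hu et al., 2026), where

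$$M=M(k,\varepsilon)=k\varepsilon^{-2}\min\{\varepsilon^{-z},k^{z/(z+2)}\}.$$

**Our Contributions.** We determine the price of resilience.

1. Size $\tilde O(M/\theta)$ suffices for $\gamma(\xi)=\theta\xi$ (Theorem 3.1(a)), and size $\tilde\Omega(M/\theta)$ is necessary (Theorem 4.1). Neither the size nor $\gamma$ depends on $n$, $\Delta$ or $d$. The choice $\theta=1/\log(2/\varepsilon)$ improves the resilience above by a factor $\sqrt d/\xi$, at size $\tilde O(M)$.

2. The definition of a resilient coreset does not ask points to be near their representatives, and in the first result they need not be. With assignment cost $O(\mathrm{OPT})$ as an extra requirement, we get size $\tilde O(M)$ and $\gamma(\xi)=O(\xi\min\{d,\log 2k\})$ (Theorem 3.1(b)). This $\gamma$ is optimal up to a constant once $d\ge c\log(\varepsilon^{-1}\log 2k)$ (Theorem 4.2).

The earlier theorem is stated without a failure probability, and for $d\le2$ its size bound can be smaller than ours. Our coresets are correct with probability $1-\delta$, while resilience holds unconditionally. For low dimension, Corollary 3.2 gives an always-correct variant with $\gamma(\xi)=O(d\xi)$. Like the grid construction, it moves the points very little.

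**Overview and intuition.** Close point sets can have unrelated coordinates, so our algorithm reads only distances. It first gives each point a score. The scores serve both as sampling probabilities and as a fractional clustering solution, and a perturbation changes them by a factor $1\pm O(\xi)$. We round the scores to groups, sample within each group, and let every point draw a representative from the sample of its group. All choices use correlated sampling.

Finally, we pool all points of low score and sample them at one common rate. The geometry then affects only a small fraction of the points, which gives the factor $\theta$.

**Related work.** The closest work is that of Bateni et al. (2026). They also give lower bounds for resilient clustering with $\beta k$ centers, which decay like $1/(\beta\log\beta)$. We borrow their idea of inflating one of many copies along a chain of close instances. Ahmadian et al. (2024) give resilient bicriteria clustering algorithms.

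*Other notions of stability.* Yoshida & Ito (2022) study clustering under deletion of points, and Esfandiari et al. (2023) under resampling. Kumabe & Yoshida (2023) study Lipschitz continuous graph algorithms.

*Rounding.* Our scores are a variant of the radii of Mettu & Plaxton (2003), whose sum estimates the facility location cost (Bădoiu et al., 2005). Czumaj et al. (2024) combine these radii with random labels. Random radii and their logarithmic analysis are due to Călinescu et al. (2001) and Fakcharoenphol et al. (2003). An et al. (2015) use exponential clocks to keep assignments stable.

*Sampling.* Importance sampling for coresets is classical (Feldman & Langberg, 2011). The sizes we reach are known without resilience (Cohen-Addad et al., 2021; 2022a;b; Huang et al., 2024; Bansal et al., 2024). Appendix A adapts the chaining arguments of this line of work to our scores.

**Outline of the paper.** Section 2 fixes notation. Section 3 gives the construction and Section 4 the lower bounds. The appendices hold the deferred proofs.

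## 2. Preliminaries

Fix $z\in\{1,2\}$. The input $P\subset\mathbb R^d$ consists of $n$ points with distinct identifiers, and locations may repeat. A *center set* $C\subset \mathbb R^d$ has between $1$ and $k$ points. We put $\mathrm{cost}(P,C)=\sum_p\mathrm{dist}(p,C)^z$ and write $\mathrm{OPT}$ for its minimum. Let $B(p,r)=\{q\in P:\mathrm{dist}(p,q)\le r\}$. Tildes hide factors polylogarithmic in $k,1/\varepsilon,1/\theta,1/\delta$.

An algorithm outputs a map $\phi:P\to P$. This defines $S=\phi(P)$ with weights $w(s)=|\phi^{-1}(s)|$. The output is a *$(k,\varepsilon)$-coreset* of size $|S|$ if every center set satisfies

$$\sum_{s\in S} w(s)\,\mathrm{dist}(s,C)^z=(1\pm\varepsilon)\,\mathrm{cost}(P,C).$$

Its *assignment cost* is $\sum_p\mathrm{dist}(p,\phi(p))^z$.

When comparing two inputs, we match points by their identifiers, and the shared random bits are indexed by identifiers. Primes refer to the second input.

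**Definition 2.1** (Ahmadian et al., 2024; Bateni et al., 2026). For $0<\xi\le1$, inputs $P,P'$ are *$\xi$-close* if $(1-\xi)\mathrm{dist}(p,q)\le\mathrm{dist}'(p,q)\le(1+\xi)\mathrm{dist}(p,q)$ for all $p,q$. An algorithm is *$\gamma$-resilient* if for all such inputs the sets $\{(p,\phi(p))\}_p$ and $\{(p,\phi'(p))\}_p$ have expected symmetric difference at most $\gamma(\xi)n$. Equivalently, $2\,\mathbb E|\{p:\phi(p)\ne\phi'(p)\}|\le\gamma(\xi)n$.

A *race* with rates $a_i\ge0$, not all zero, draws independent standard exponential clocks $E_i$ and returns the index minimizing $E_i/a_i$. Index $i$ wins with probability $a_i/\sum_ja_j$. The following fact is standard.

**Lemma 2.2.** *Two races with the same clocks and with rates $a,b$ have different winners with probability at most*

$$1-\frac{\sum_i\min(a_i,b_i)}{\sum_i\max(a_i,b_i)}\le\frac{\|a-b\|_1}{\|a\|_1}.$$

*Proof.* An index $i$ with $a_i,b_i>0$ wins both races with probability $1/\sum_j\max(a_j/a_i,b_j/b_i)$. This is at least $\min(a_i,b_i)/\sum_j\max(a_j,b_j)$. Sum over $i$. $\square$

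## 3. Resilient Coreset Construction

Let $0<\varepsilon,\delta\le1/2$ and $0<\theta\le1$. For large absolute constants $c_1\ll c_2$, set

$$\Gamma=\min\{d,\varepsilon^{-z},k^{z/(z+2)}\},\qquad L=\ln\frac{2k}{\varepsilon\delta\theta},\qquad \lambda=c_2\Gamma\varepsilon^{-2}L^5.$$

The *pooled* version of the algorithm uses $\tau=c_1k\ln(2k)/(\theta n)$. The *local* version uses $\theta=1$ and $\tau=0$. If $\lambda\tau>1/e$, we return the identity map. Otherwise we perform four steps, with all random variables independent.

**Step 1: Scores.** Let $\mathrm{nn}_i(p)$ be the $i$-th smallest of the $n$ distances from $p$ to the points of $P$. Define

$$F(t)=\sum_p\min_i\big(\mathrm{nn}_i(p)^z+t/i\big),\qquad f=\frac1k\max_{t\ge0}\big(F(t)-2kt\big),$$

$$y_p=\min_i\big(\mathrm{nn}_i(p)^z/f+1/i\big),\qquad r_p=(fy_p)^{1/z}.$$

Here $0/0=0$, and $x/0=\infty$ for $x>0$. The function $F$ is piecewise linear with at most $n^2$ pieces and final slope $1$, so $f$ is computable in polynomial time. We write $y(T)=\sum_{p\in T}y_p$.

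**Step 2: Leaders.** Draw $U$ uniformly from $[0,1]$, and draw one clock $E_q$ for each point $q$. The *leader* $\ell(p)$ is the point $q\in B(p,3e^Ur_p)$ minimizing $E_q/y_q$.

**Step 3: Groups.** Label $p$ with $\bot$ if $\lambda y_p>e^{-U}$. Otherwise label it with $*$ if $y_p\le\tau e^U$, and with $\ell(p)$ if not. Points labeled $\bot$ represent themselves. The remaining points form a set $P^\circ$, which the labels partition into *groups*.

**Step 4: Representatives.** For $p$ in a group $G$, draw $V_p$ uniformly from $[0,1]$ and put

$$\rho_p=\min\big\{1,\ \lambda\max\{y_p,\tau,1/|G|\}\big\},\qquad \omega_p=\mathbf 1[V_p\le\rho_p]/\rho_p,\qquad W_G=\sum_{p\in G}\omega_p.$$

Each $p\in G$ then runs a race with its own clocks, indexed by $P\cup\{\bot\}$. A point $s\in G$ has rate $\omega_s$, all other points have rate $0$, and $\bot$ has rate $\max\{0,|G|/2-W_G\}$. We let $\phi(p)$ be the winner, or $p$ itself if $\bot$ wins.

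**Theorem 3.1.** *Both versions run in polynomial time. With probability at least $1-\delta$, they return a $(k,\varepsilon)$-coreset of size $O(\theta^{-1}k\Gamma\varepsilon^{-2}L^6)$. For all $0<\xi\le1$ simultaneously:*

*(a) The pooled version is resilient with $\gamma(\xi)=\theta\xi$.*

*(b) The local version is resilient with $\gamma(\xi)=O(\xi\min\{d,\log 2k\})$. On the success event, its assignment cost is $O(\mathrm{OPT})$.*

**Corollary 3.2.** *Run Steps 1 and 2 with a suitable $k'=(O(1/\varepsilon))^dk\log 2n$ in place of $k$, and output $\phi=\ell$. The result is always a $(k,\varepsilon)$-coreset with assignment cost at most $\varepsilon^z\mathrm{OPT}$. It has $\gamma(\xi)=O(d\xi)$, and with probability $1-\delta$ its size is $O(k'\log(k'/\delta))$.*

### 3.1. Analysis

The identity map is returned only when $n=O(\lambda kL/\theta)$. This decision ignores the geometry, so the theorem holds in that case. From now on $\lambda\tau\le1/e$.

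**Lemma 3.3.** *The scores have the following properties.*

*(a) $kf\le6\,\mathrm{OPT}$ and $y(P)\le3k$.*

*(b) $y_p|B(p,r_p)|\ge1$ and $|r_p-r_q|\le\mathrm{dist}(p,q)$.*

*(c) If all distances change by a factor in $[e^{-\eta},e^\eta]$, then so does each $r_p$. Each $y_p$ changes by a factor in $[e^{-4\eta},e^{4\eta}]$.*

*Proof.* (a) Let $Z$ be an optimal cluster with center $c$ and cost $\kappa$. At least half of its points $q$ satisfy $\mathrm{dist}(q,c)^z\le2\kappa/|Z|$. So for $p\in Z$ and $i=\lceil|Z|/2\rceil$ we have $\mathrm{nn}_i(p)^z\le2\,\mathrm{dist}(p,c)^z+4\kappa/|Z|$. Summing gives $F(t)\le6\,\mathrm{OPT}+2kt$, and hence $kf\le6\,\mathrm{OPT}$.

If $f>0$, then $fy(P)=F(f)\le kf+2kf$ by the definition of $f$. If $f=0$, then $y(P)$ is the number of distinct locations. This is the initial slope of $F$, which is at most $2k$ because $f=0$.

(b) The minimizing $i$ has $\mathrm{nn}_i(p)\le r_p$ and $1/i\le y_p$. Moreover $r_p=\min_i(\mathrm{nn}_i(p)^z+f/i)^{1/z}$ is a minimum of $1$-Lipschitz functions of $p$.

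(c) Both $f$ and $r_p^z$ are nondecreasing in the distances and homogeneous of degree $z$. So they change by a factor in $[e^{-z\eta},e^{z\eta}]$. The claim for $y_p$ follows from its definition. $\square$

The next lemma provides *anchors*. They are used only in the analysis, so they need not be stable.

**Lemma 3.4.** *There are a set $A\subseteq P$ and a map $p\mapsto\bar p\in A$ with $y_{\bar p}\le y_p$ and $\mathrm{dist}(p,\bar p)\le2r_p$. The balls $B_a=B(a,r_a)$, $a\in A$, are disjoint and satisfy $y(B_a)\ge1/4$. In particular, $|A|\le12k$ and $B_{\bar p}\subseteq B(p,3r_p)$.*

*Proof.* Scan the points by nondecreasing score. If an earlier anchor lies within distance $2r_p$ of $p$, let it be $\bar p$. Otherwise add $p$ to $A$ and set $\bar p=p$. The balls $B_a$ are then disjoint.

Let $q\in B_a$ have $y_q<y_a$. Then $\bar q$ was scanned before $a$, so $2r_a<\mathrm{dist}(a,\bar q)\le r_a+2r_q$. This gives $y_q>y_a/4$. Hence $y(B_a)\ge y_a|B_a|/4\ge1/4$. $\square$

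**Lemma 3.5.** *Always $\mathrm{dist}(p,\ell(p))\le9r_p$. With probability at least $1-\delta$ there are $O(k\log(2k/\delta))$ leaders.*

*Proof.* The first claim holds since $3e<9$. Let $t=4\ln(24k/\delta)$ and call $q$ *early* if $E_q/y_q\le t$. With probability at least $1-12ke^{-t/4}=1-\delta/2$, every $B_a$ contains an early point. In that case all leaders are early. The number of early points has mean at most $3kt$. By a Chernoff bound, it exceeds $6kt$ with probability at most $e^{-kt}\le\delta/2$. $\square$

**Coreset guarantee.** For $a\in A$ and a center set $C$, define

$$n_a=|\{p:\bar p=a\}|+1/y_a,\qquad D_a=\mathrm{dist}(a,C),\qquad Q(C)=kf+\sum_an_aD_a^z.$$

By Lemmas 3.3 and 3.4,

$$\sum_pD_{\bar p}^z\le2\,\mathrm{cost}(P,C)+24kf\qquad\text{and}\qquad D_a^z/y_a\le2\,\mathrm{cost}(B_a,C)+2f.$$

Since the balls $B_a$ are disjoint,

$$Q(C)\le4\,\mathrm{cost}(P,C)+49kf\le300\,\mathrm{cost}(P,C).\tag{1}$$

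Consider a finite family of pairs $(w_i,s_i)$ with $s_i\in P$. We call it *fine* if $0\le w_i\le1/(\lambda y_{s_i})$ for all $i$. We call it *$b$-balanced* if

$$\sum_iw_iy_{s_i}\le bk\qquad\text{and}\qquad\sum_{i:\bar s_i=a}w_i\le bn_a\quad\text{for all }a\in A.\tag{2}$$

The following lemma is proved in Appendix A.

**Lemma 3.6.** *Let $(w_i,s_i)$ be independent random pairs, each with finitely many possible values. Suppose that they always form a fine family, and that (2) holds in expectation for some $1\le b\le12$. Let $m\ge12k$, and suppose that with probability $1-\delta$ at most $m$ distinct points have positive weight. Assume $\lambda\ge c\,\Gamma\varepsilon^{-2}\ln^5(m/(\varepsilon\delta))$ for a large absolute constant $c$.*

*Then with probability $1-O(\delta)$ the family is $2b$-balanced, and for all center sets $C$ the sum $Z_C=\sum_iw_i\,\mathrm{dist}(s_i,C)^z$ satisfies $|Z_C-\mathbb EZ_C|=O(\varepsilon)Q(C)$.*

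**Lemma 3.7.** *The size, accuracy and assignment cost claims of Theorem 3.1 hold.*

*Proof.* Condition on an outcome of Steps 1–3 with $O(kL)$ leaders. At most $3ek\lambda$ points are labeled $\bot$, and they contribute no error. Also

$$\sum_p\rho_p\le\lambda\,(3k+n\tau+\#\text{groups}).$$

So with probability $1-\delta$, at most $m=O(\lambda kL/\theta)$ points have $\omega_p>0$. We have $\ln m=O(L+\ln c_2)$, so the condition on $\lambda$ in Lemma 3.6 holds for large $c_2$.

Every $p\in P^\circ$ has $\lambda y_p\le1$, and hence $\rho_p\ge\lambda y_p$. Thus $(\omega_p,p)_{p\in P^\circ}$ is fine. It is $3$-balanced in expectation because $\mathbb E\omega_p=1$. By Lemma 3.6, with probability $1-O(\delta)$ it is $6$-balanced and

$$\sum_{p\in P^\circ}\omega_p\,\mathrm{dist}(p,C)^z=\mathrm{cost}(P^\circ,C)\pm O(\varepsilon)Q(C)\quad\text{for all }C.\tag{3}$$

If $|G|\le\lambda$, then $W_G=|G|$. Otherwise $\omega_p\le|G|/\lambda$ on $G$, so $W_G=(1\pm\varepsilon)|G|$ except with probability $2e^{-\varepsilon^2\lambda/3}$. Condition on a sample for which all these events hold. Then $\bot$ has rate zero in every race, which proves the size bound.

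The pairs $(1,\phi(p))_{p\in P^\circ}$ are now independent. They form a fine family because $\phi(p)\in P^\circ$. The expected total weight of a point $s\in G$ is $\omega_s|G|/W_G=(1\pm2\varepsilon)\omega_s$, so this family is $12$-balanced in expectation. Applying Lemma 3.6 again, with probability $1-O(\delta)$ it is $24$-balanced and

$$\sum_{p\in P^\circ}\mathrm{dist}(\phi(p),C)^z=(1\pm2\varepsilon)\sum_{p\in P^\circ}\omega_p\,\mathrm{dist}(p,C)^z\pm O(\varepsilon)Q(C)\quad\text{for all }C.$$

By (1) and (3), the output is a $(k,O(\varepsilon))$-coreset. Rescaling $\varepsilon$ and $\delta$ by constants only affects $c_2$.

In the local version no point is labeled $*$, so $p$ and $\phi(p)$ have the same leader. The assignment cost is therefore at most

$$162\sum_{p\in P^\circ}\big(r_p^z+r_{\phi(p)}^z\big)\le162(3+24)kf=O(\mathrm{OPT}).\qquad\square$$

**Resiliency guarantee.** Put $Y_p=y(B(p,23r_p))$, so that $1/4\le Y_p\le3k$.

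**Lemma 3.8.** *If all distances change by a factor in $[e^{-\eta},e^\eta]$ with $\eta\le1/2$, then $\mathbb P[\ell(p)\ne\ell'(p)]\le\eta\,(10+4\ln(4Y_p))$.*

*Proof.* Let $K_u=B(p,3e^ur_p)$ and $h(u)=\ln y(K_u)$. By Lemma 3.3(c), $K_{u-2\eta}\subseteq K'_u\subseteq K_{u+2\eta}$. Given $U=u$, Lemma 2.2 bounds the probability of disagreement by

$$1-e^{-8\eta}\frac{y(K_{u-2\eta})}{y(K_{u+2\eta})}\le8\eta+h(u+2\eta)-h(u-2\eta).$$

The event $U<2\eta$ has probability $2\eta$. Since $h$ is nondecreasing and $y(K_0)\ge1/4$,

$$\int_{2\eta}^1\big(h(u+2\eta)-h(u-2\eta)\big)\,du\le4\eta\,(h(2)-h(0))\le4\eta\ln(4Y_p).\qquad\square$$

A single $Y_p$ can be of order $k$ even on a line, but the average is small in low dimension.

**Lemma 3.9.** $\frac1n\sum_p\ln(4Y_p)=O(\min\{d,\log 2k\})$.

*Proof.* By $Y_p\le3k$ and Jensen's inequality, it suffices to show $\sum_pY_p\le2^{O(d)}n$. If $f=0$, then $Y_p=1$.

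Otherwise fix $q$, and count the points $p$ with $q\in B(p,23r_p)$. By Lemma 3.3(b) they have $r_p\ge r_q/24$. Those with $r_p\in[R,2R)$ lie within distance $46R$ of $q$, so they are covered by $2^{O(d)}$ sets of diameter $R/2$. If one such set contains $i$ of them, then $R^z\le(R/2)^z+f/i$, so $i\le2f/R^z$.

Summing over $R=2^jr_q/24$, $j\ge0$, gives at most $2^{O(d)}/y_q$ points. Multiply by $y_q$ and sum over $q$. $\square$

Next we show that Step 4 amplifies changes by only a constant factor. Let

$$H=\{p:\max(y_p,y'_p)>\tau\},\qquad\beta=\min\big\{1,\max_p|\ln(y_p/y'_p)|\big\}.$$

**Lemma 3.10.** *Take any two inputs on the same identifiers, and condition on Steps 1–3. If $N$ points have different labels in the two runs, then $\mathbb E|\{p:\phi(p)\ne\phi'(p)\}|\le27N+8\beta|H|$.*

*Proof.* Let $G,G'$ be the groups with a given label in the two runs. For $p\in G\cap G'$,

$$\mathbb E|\omega_p-\omega'_p|=2\Big(1-\frac{\min(\rho_p,\rho'_p)}{\max(\rho_p,\rho'_p)}\Big)\le2\beta\,\mathbf 1[p\in H]+\frac{2|G\triangle G'|}{\max(|G|,|G'|)}.$$

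For the inequality, first replace $y_p$ by $y'_p$ in $\rho_p$, which has no effect if $p\notin H$. Then replace $|G|$ by $|G'|$.

Each point of $G\triangle G'$ has expected rate $1$ in one of the two races and rate $0$ in the other. So the rates of the points have expected $\ell_1$-distance at most $3|G\triangle G'|+2\beta|G\cap H|$. The rate of $\bot$ changes in expectation by at most this amount plus $|G\triangle G'|/2$.

The total rate in $G$ is always at least $|G|/2$. By Lemma 2.2, the expected number of points of $G\cap G'$ whose winner changes is at most $13|G\triangle G'|+8\beta|G\cap H|$. Now sum over labels, use $\sum|G\triangle G'|\le2N$, and add the $N$ relabeled points. $\square$

*Proof of Theorem 3.1.* By Lemma 3.7, only resilience remains. Since $\lambda\tau\le1/e$, points outside $H$ are labeled $*$ in both runs.

If $\xi\le1/4$, apply Lemmas 3.3(c) and 3.8 with $\eta=2\xi$. Each of the two threshold tests in Step 3 changes its outcome with probability at most $4\eta$, and $\beta\le4\eta$. Lemma 3.10 then gives

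$$\mathbb E|\{p:\phi(p)\ne\phi'(p)\}|=O(\xi)\sum_{p\in H}\big(1+\ln(4Y_p)\big).$$

This also holds for $\xi>1/4$, because Lemma 3.10 always gives the bound $35|H|$.

Part (b) follows from Lemma 3.9. For part (a), we have $|H|\le6k/\tau=6\theta n/(c_1\ln 2k)$ and $Y_p\le3k$. So the right side is at most $\theta\xi n/2$ for large $c_1$. $\square$

*Proof of Corollary 3.2.* By Lemmas 3.3 and 3.5, the assignment cost is always at most a constant times the optimum with $k'$ centers. We bound this optimum as in Har-Peled & Mazumdar (2004).

Let $R_j=2^j(\mathrm{OPT}/n)^{1/z}$ for $0\le j\le\lceil\log_2n\rceil$. Take a $c\varepsilon R_j$-net of the ball of radius $R_j$ around each of the $k$ optimal centers. These nets have at most $k'$ points in total, and serve $P$ at cost $O((c\varepsilon)^z)\mathrm{OPT}$.

For small $c$, the assignment cost is thus at most $(\varepsilon/3)^z\mathrm{OPT}$. Minkowski's inequality gives the coreset property. Size and resilience follow from Lemmas 3.5, 3.8 and 3.9, the case $\xi>1/4$ being trivial. $\square$

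## 4. Hardness for Resilient Coresets

We now show that both parts of Theorem 3.1 are tight. Fix any $0<\xi\le1$. The algorithm may know $\xi$.

**Theorem 4.1.** *Let $k\ge2$, let $0<\theta\le1$, and let $\varepsilon$ be at most a small absolute constant. Suppose an algorithm has $\gamma(\xi)\le\theta\xi$. Suppose also that on every Euclidean input, with probability at least $0.9$, it returns a $(k,\varepsilon)$-coreset of size at most $m$. Then $m=\tilde\Omega(M(k,\varepsilon)/\theta)$.*

**Theorem 4.2.** *Let $k\ge2$, $d\ge4$, $\alpha\ge1$ and $n\le k2^{\lfloor d/4\rfloor}$. Suppose that on every $n$-point input in $\mathbb R^d$, with probability at least $0.9$, a $\gamma$-resilient algorithm uses at most $n/10$ representatives and has assignment cost at most $\alpha\,\mathrm{OPT}$. Then*

$$\gamma(\xi)=\Omega\big(\min\{1,\ \alpha^{-2/z}\,\xi\min\{d,\log k\}\}\big).$$

We use two known results.

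**Fact 4.3** (Hu et al., 2026, Theorem 1.2 and the construction in Section 2; Huang et al., 2024, Section 2.1). *For $k\ge1$ and $0<\varepsilon<1$, there is a Euclidean set of $\tilde O(M(k,\varepsilon))$ points with the following property. Every nonnegatively weighted subset that is a $(k,\varepsilon)$-coreset has $\tilde\Omega(M(k,\varepsilon))$ points.*

**Fact 4.4** (small-set expansion; O'Donnell, 2014, Section 9.5). *If a subset $\mathcal E$ of a Boolean cube has measure $\mu$, and $0\le\varrho\le1$, then $\sum_T\varrho^{|T|}\,\widehat{\mathbf 1_{\mathcal E}}(T)^2\le\mu^{2/(1+\varrho)}$.*

### 4.1. Hardness Constructions

**Instances $J_0,\dots,J_T$ (for Theorem 4.1).** Let $k_0=\lfloor k/2\rfloor$. Take $X\subset\mathbb R^D$ from Fact 4.3 with parameters $(k_0,c_3\varepsilon)$, where $c_3$ is a large constant. Write $N=|X|$, and let $M_0$ be the least size of a $(k_0,c_3\varepsilon)$-coreset of $X$. Scale $X$ so that its optimum with $k_0$ centers is $1$. (If this optimum is $0$, then $M_0\le k_0$. We then use $k_0+1$ distinct points instead, all of which any coreset must keep.) Put

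$$T=\lceil2m/M_0\rceil,\quad n=NT,\quad h=2n/\varepsilon,\quad R=2Nh/\varepsilon,\quad\zeta=\frac{\varepsilon}{n(Nh+T)}.$$

Join two points of $X$ if their distance is at most $h$. Each optimal cluster lies in one connected component. So there are at most $k_0$ components, and each has diameter at most $Nh$. Choose a base point in each component, and let $b(x)$ be the base point of the component of $x$.

The instance $J_0\subset\mathbb R^{D+1}$ consists of $T$ shrunken copies of $X$. Copy $j$ places $x$ at

$$\big(b(x)+\zeta(x-b(x)),\ R+\zeta j\big).$$

The instance $J_j$ is the same, except that copy $j$ places $x$ at $(x,0)$.

**Instances $I_x$ (for Theorem 4.2).** Let $d_0=\lfloor d/4\rfloor$, $D=\min\{d_0,\lfloor\log_2k\rfloor\}$ and $\Lambda=10(6400\alpha)^{2/z}$. A ball of radius $8$ in $\mathbb R^{d_0}$ contains $8^{d_0}$ points at mutual distance at least $1$. Also $\lfloor k/2^D\rfloor8^{d_0}\ge k2^{d_0}\ge n$. So there are points $b_1,\dots,b_n\in\mathbb R^{d_0}$, at mutual distance at least $1$, that are covered by $\lfloor k/2^D\rfloor$ balls of radius $8$.

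For $x=(x_1,\dots,x_n)\in(\{0,1\}^D)^n$, the instance $I_x$ places point $p$ at $(b_p,\sqrt{\Lambda/D}\,x_p)$. Using one center for each ball and each string in $\{0,1\}^D$ shows that $\mathrm{OPT}\le64n$.

All instances are padded with zero coordinates, so that they lie in a subspace of at most half the ambient dimension. For $I_x$ the ambient space is $\mathbb R^d$.

### 4.2. Analysis

**Lemma 4.5.** *Let $I,I'$ lie in a subspace of at most half the ambient dimension. Suppose that their squared distances agree within a factor $1+a$, where $a>0$. Then a $\gamma$-resilient algorithm assigns, in expectation, at most $\lceil4\ln(1+a)/\xi\rceil\,\gamma(\xi)n$ points differently on $I$ and $I'$.*

*Proof.* For $t\in[0,1]$, place each point at $(\sqrt{1-t}\,p,\sqrt t\,p')$. Every squared distance is then linear in $t$. Unless it is identically zero, its logarithmic derivative has absolute value at most $\min\{a,\max\{1/t,1/(1-t)\}\}$. The integral of this bound over $[0,1]$ is at most $4\ln(1+a)$.

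Cut $[0,1]$ into $\lceil4\ln(1+a)/\xi\rceil$ pieces, each with integral at most $\xi$. Consecutive instances are then $\xi$-close. Closeness depends only on distances, so we may use $I$ and $I'$ themselves as the two ends. Sum the resilience bounds along the chain. $\square$

The next lemma is proved in Appendix B.

**Lemma 4.6.** *The restriction of a $(k,\varepsilon)$-coreset of $J_j$ to copy $j$ is a $(k_0,O(\varepsilon))$-coreset of $X$, with an absolute implied constant.*

*Proof of Theorem 4.1.* By Lemma 4.6, a successful run on $J_j$ has at least $M_0$ representatives in copy $j$. In particular $m\ge M_0$, so $T\le3m/M_0$.

Choose $j$ uniformly at random. The runs on $J_0$ and $J_j$ both succeed with probability at least $0.8$. A successful run on $J_0$ has on average at most $m/T\le M_0/2$ representatives in copy $j$. Each representative that is used on $J_j$ but not on $J_0$ accounts for a different reassigned point. So at least $0.3M_0$ points are reassigned in expectation.

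Now compare the distances in $J_0$ and $J_j$. Within one component of one copy, they change by a factor $1$ or $1/\zeta$. Every other distance is at least $\zeta$ in both instances and changes by at most $2(Nh+R+1)$. So Lemma 4.5 applies with $a=(n/\varepsilon)^{O(1)}$, and

$$0.3M_0\le O\big(\theta n\log(n/\varepsilon)\big)\le O\Big(\frac{\theta Nm}{M_0}\log\frac{Nm}{\varepsilon}\Big).$$

Since $N=\tilde O(M)$ and $M_0=\tilde\Omega(M)$, we get $m=\tilde\Omega(M/\theta)$. $\square$

*Proof of Theorem 4.2.* Draw $x$ uniformly at random. Obtain $x'$ by doing the following six times for each $p$, independently: pick a random coordinate of $x_p$ and replace it by a random bit. The character indexed by $T=(T_1,\dots,T_n)$ is an eigenfunction of this operation, with eigenvalue $\prod_p(1-|T_p|/D)^6\le e^{-6|T|/D}$.

Let $\mathcal E$ have measure $\mu\le e^{-0.32D}$. By Fact 4.4 and $D\tanh(3/D)\ge\tanh3>0.99$,

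$$\mathbb P[x\in \mathcal E,\ x'\in \mathcal E]\le\mu^{1+\tanh(3/D)}\le0.73\,\mu.\tag{4}$$

Let $\phi_x$ be the output on $I_x$. Call $p$ *far* at $x$ if $x_p$ and $x_{\phi_x(p)}$ differ in more than $D/10$ coordinates. Call $p$ *good* if it is not far and $\phi_x(p)\ne p$. A far point costs more than $6400\alpha$, so a successful run has at most $n/100$ far points. It also has at most $n/10$ fixed points. Hence a uniformly random $p$ is far with probability at most $0.11$, and good with probability at least $0.9\cdot0.89>0.8$.

Fix the random bits of the algorithm. For $q\ne p$, let $\mathcal E_{pq}$ be the set of $x$ at which $p$ is good and $\phi_x(p)=q$. On this set, $x_p$ and $x_q$ differ in at most $D/10$ coordinates. By Hoeffding's inequality, its measure is at most $e^{-0.32D}$.

Sum (4) over $q$, and average over $p$ and the random bits. With probability at least $0.27\cdot0.8$, there is a $q$ with $x\in \mathcal E_{pq}$ and $x'\notin \mathcal E_{pq}$. In that case either $\phi_{x'}(p)\ne\phi_x(p)$, or $p$ is far at $x'$. As $x'$ is uniform,

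$$\mathbb P[\phi_x(p)\ne\phi_{x'}(p)]\ge0.216-0.11>0.1.$$

Squared distances in $I_x$ and $I_{x'}$ are at least $1$ and differ by at most $12\Lambda/D$. Lemma 4.5 now gives $\big(1+48\Lambda/(D\xi)\big)\gamma(\xi)\ge0.1$, which is the claim. $\square$

## A. Missing Proofs of Section 3

Write $\bar L=\ln(m/(\varepsilon\delta))$. In the next two lemmas, $(w_i,s_i)$ is a fixed family that is fine and $24$-balanced, with at most $m$ distinct points. We abbreviate $r_i=r_{s_i}$ and $a_i=\bar s_i$, so that $\|s_i-a_i\|\le2r_i$.

**Lemma A.1.** *Let $f>0$, $1\le t\le1/\varepsilon$ and $\varepsilon/2\le\alpha\le1$. Let $J$ be a nonempty set of indices with $K$ distinct anchors. For $c\in\mathbb R^d$ and $i\in J$, put $u_i(c)=\min\{3t,\|s_i-c\|/r_i\}$. Then $\mathbb R^d$ can be partitioned into $\exp(O(\bar L\alpha^{-2}\min\{d,t^2,K\}))$ classes, on each of which every $u_i$ varies by $O(\alpha)$.*

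*Proof.* We classify $c$ by a list of records. Let $\mathcal X=\{s_i,a_i:i\in J\}$, so $|\mathcal X|\le2m$. Record a point $x\in \mathcal X$ nearest to $c$, and put $v=c-x$. Record the set $J'=\{i\in J:\|v\|\le3tr_i\}$, which has at most $m+1$ possible values.

Outside $J'$ we have $u_i(c)=3t$. So assume $J'\ne\emptyset$, and let $r=\min_{i\in J'}r_i$. Record the least $R\in\{\alpha r,2\alpha r,4\alpha r,\dots\}$ with $R\ge\|v\|$. So far there are $e^{O(\bar L)}$ classes. If $R=\alpha r$, no further record is needed. Otherwise $R<2\|v\|\le6tr$.

Let $c,c'$ have the same records, and let $i\in J'$. Put

$$\Sigma=\|s_i-c\|+\|s_i-c'\|,\qquad\Psi=\big|\,\|s_i-c\|^2-\|s_i-c'\|^2\big|.$$

By the choice of $x$, we have $R\le\Sigma$ and $\|s_i-x\|\le\Sigma$. It suffices to ensure $\Psi/\Sigma=O(\alpha r_i)$.

We use a perceptron encoding with a parameter $0<\beta\le1$. Start with $\tilde v=0$. While some unit vector $g$ parallel to a difference of two points of $\mathcal X$ has $\langle g,v-\tilde v\rangle>\beta R$, add $\beta Rg$ to $\tilde v$. Each step lowers $\|v-\tilde v\|^2$ by at least $\beta^2R^2$. So there are at most $\beta^{-2}$ steps, and $e^{O(\bar L/\beta^2)}$ possible outcomes. Recording the outcome ensures

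$$|\langle x_1-x_2,c-c'\rangle|\le2\beta R\,\|x_1-x_2\|\quad\text{for all }x_1,x_2\in \mathcal X.\tag{5}$$

Each of the following three refinements is enough.

*Bound $d$.* Record $v$ up to distance $\alpha r$. This takes $(O(t/\alpha))^d$ values.

*Bound $t^2$.* Use (5) with $\beta=\alpha/t$, and record $\lfloor\|v\|^2/(\beta R^2)\rfloor$. Then $\Psi\le\beta R^2+4\beta R\|s_i-x\|$, so $\Psi/\Sigma\le5\beta R\le30\alpha r$.

*Bound $K$.* Use (5) with $\beta=\alpha$, and record $\lfloor\alpha^{-2}\min\{6t,\|a_i-c\|/r_i\}\rfloor$ for all $i\in J$. For one anchor $a$, these records are nondecreasing functions of the single number $\|a-c\|$. So they jointly take at most $1+6mt/\alpha^2$ values, and all anchors together give $e^{O(K\bar L)}$ values.

If $\|a_i-c\|$ or $\|a_i-c'\|$ is at least $6tr_i$, then both are at least $5tr_i$, and $u_i(c)=u_i(c')=3t$. Otherwise they differ by at most $\alpha^2r_i$. The identity

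$$\|s_i-c\|^2-\|s_i-c'\|^2=\|a_i-c\|^2-\|a_i-c'\|^2-2\langle s_i-a_i,c-c'\rangle$$

then gives $\Psi\le\alpha^2r_i(\Sigma+4r_i)+8\alpha Rr_i$. If $\Sigma\ge\alpha r_i$, this yields $\Psi/\Sigma\le13\alpha r_i$. If not, $\Psi/\Sigma\le\Sigma<\alpha r_i$. $\square$

**Lemma A.2.** *Let $\lambda$ be as in Lemma 3.6, and let $\sigma_i$ be independent uniform signs. With probability at least $1-\delta$, all center sets satisfy $|\sum_i\sigma_iw_i\,\mathrm{dist}(s_i,C)^z|\le c_4\varepsilon Q(C)$, where $c_4\ge1$ is an absolute constant.*

*Proof.* Write $\mathrm{dist}(s_i,C)^z=D_{a_i}^z+h_i(C)$. We have $w_i\le n_{a_i}/\lambda$, so $\sum_{i:a_i=a}w_i^2\le24n_a^2/\lambda$. By Hoeffding's inequality, with probability $1-\delta/2$ we have $|\sum_{i:a_i=a}\sigma_iw_i|\le\varepsilon n_a$ for all $a$. The terms $D_{a_i}^z$ then contribute at most $\varepsilon Q(C)$. If $f=0$, all $h_i$ vanish, so assume $f>0$.

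*Types.* The *type* $t_i$ of $i$ is the least $t\in\{1,2,4,\dots\}$ with $D_{a_i}\le tr_i$. Then $\mathrm{dist}(s_i,C)\le3t_ir_i$ and $t_ir_i\le\max\{r_i,2D_{a_i}\}$. Hence

$$|h_i(C)|\le12\,t_i^{z-1}r_i^z,\qquad\sum_iw_i(t_ir_i)^z\le96\,Q(C).\tag{6}$$

By (6), the types above $1/\varepsilon$ contribute $O(\varepsilon)Q(C)$ for any signs. The other types contribute at most $288kf/\varepsilon$, which is $O(\varepsilon)Q(C)$ if $Q(C)\ge kf/\varepsilon^2$.

So fix a type $t\le1/\varepsilon$, a number $\kappa\in\{k,2k,4k,\dots\}$ with $\kappa\le k/\varepsilon^2$, and a nonempty index set $J$. Consider all $C$ with $\kappa f\le Q(C)<2\kappa f$ whose set of indices of type $t$ is $J$. For each anchor, such a set $J$ is determined by an interval of radii. So only $e^{O(k\bar L)}$ triples $(t,\kappa,J)$ occur.

The set $J$ has $K=O(\kappa/t^z)$ anchors. For $t=1$ this follows from $|A|\le12k$. For $t\ge2$, each of its anchors has $n_aD_a^z\ge(tr_a/2)^z/y_a\ge t^zf/4$.

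Put $b_i=w_it^{z-1}r_i^z$ for $i\in J$. By (6) and $w_ir_i^z\le f/\lambda$,

$$\|b\|_1=O(\kappa f),\qquad\|b\|_2^2=O(t^{z-2}\kappa f^2/\lambda).$$

We must bound $\sum_{i\in J}\sigma_ib_iv_i(C)$, where $v_i(C)=h_i(C)/(t^{z-1}r_i^z)\in[-12,12]$.

*Chaining.* Let $\mu=\min\{d,t^2,K\}$. Let $\alpha$ range over $1,1/2,1/4,\dots$, down to the first value that is at most $\varepsilon$. Classify $C$ by the classes of its centers in Lemma A.1 and by the numbers $\lfloor D_{a_i}/(\alpha r_i)\rfloor$, $i\in J$. By monotonicity, these numbers jointly take at most $(1+mt/\alpha)^{12k}$ values. So there are $\exp(O(k\bar L\mu/\alpha^2))$ classes.

For $i\in J$ we have $\mathrm{dist}(s_i,C)/r_i=\min_{c\in C}u_i(c)$. Moreover $v_i$ is $6$-Lipschitz in this quantity and in $D_{a_i}/r_i$. So every $v_i$ varies by $O(\alpha)$ on a class.

Choose one member of each class, and let $v^\alpha(C)$ be the vector of the member chosen for the class of $C$. Put $v^2(C)=0$. Then $v(C)$ is the sum of the links $v^\alpha(C)-v^{2\alpha}(C)$ and a remainder of sup norm $O(\varepsilon)$. The remainder contributes $O(\varepsilon\|b\|_1)=O(\varepsilon)Q(C)$.

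A link at scale $\alpha$ has sup norm $O(\alpha)$ and $\exp(O(k\bar L\mu/\alpha^2))$ possible values. Apply Hoeffding's inequality, with a union bound over triples, scales and links. With probability $1-\delta/2$, every link contributes

$$O\Big(\|b\|_2\sqrt{k\bar L\mu}\Big)=O\Big(Q(C)\sqrt{\frac{\bar L}{\lambda}\cdot\frac k\kappa\,t^{z-2}\mu}\Big).$$

Since $z\le2$ and $k\le\kappa$,

$$\frac k\kappa\,t^{z-2}\mu=O\big(\min\{d,\ t^z,\ k/t^2\}\big)=O(\Gamma).$$

The last step uses $t\le1/\varepsilon$ and $\min\{t^z,k/t^2\}\le k^{z/(z+2)}$. Summing over $O(\bar L)$ scales and $O(\bar L)$ types gives $O(\bar L^{5/2}\sqrt{\Gamma/\lambda})\,Q(C)=O(\varepsilon)Q(C)$. $\square$

*Proof of Lemma 3.6.* The summands in (2) are at most $1/\lambda$ and $n_a/\lambda$, respectively. By Chernoff bounds, the family is $2b$-balanced except with probability $(12k+1)e^{-\lambda/3}\le\delta$.

For a fixed $C$, each summand of $Z_C$ is at most $2w_iD_{a_i}^z+8w_ir_i^z\le8Q(C)/\lambda$. Likewise $\mathbb EZ_C\le96\,Q(C)$. Hence $\mathrm{Var}\,Z_C\le768\,Q(C)^2/\lambda$. So an independent copy $Z_C^*$ lies within $\varepsilon Q(C)$ of $\mathbb EZ_C$ with probability at least $1/2$.

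Swapping the $i$-th pairs of the two copies according to $\sigma_i$ preserves their joint distribution. Therefore

$$\begin{aligned}\mathbb P\big[\exists C:|Z_C-\mathbb EZ_C|>3c_4\varepsilon Q(C)\big]&\le2\,\mathbb P\big[\exists C:|Z_C-Z^*_C|>2c_4\varepsilon Q(C)\big]\\&\le4\,\mathbb P\Big[\exists C:\Big|\sum_i\sigma_iw_i\,\mathrm{dist}(s_i,C)^z\Big|>c_4\varepsilon Q(C)\Big].\end{aligned}$$

Discard the pairs of weight zero. Except with probability $2\delta$, the remaining family satisfies the hypotheses of Lemma A.2. So the right side is at most $12\delta$. $\square$

## B. Missing Proofs of Section 4

*Proof of Lemma 4.6.* Identify copy $j$ with $X$. Let $w$ be the coreset weights, which sum to $n$ over $J_j$. Let $C_0=\{(b(x),R):x\in X\}$, so $|C_0|\le k_0$. For a set $C\subset\mathbb R^{D+1}$ of at most $k_0$ centers, put $g_C(x)=\mathrm{dist}(x,C\cup C_0)$.

Points of the other copies are within distance $\varepsilon/n$ of $C_0$. So they contribute at most $\varepsilon$ to both the true cost and the coreset cost of $C\cup C_0$. Also $\sum_{x\in X}g_C(x)^z\ge1$: either some term is at least $R^z$, or the sum equals $\mathrm{cost}(X,C)$. The coreset property therefore gives

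$$\Big|\sum_{x\in X}(w(x)-1)\,g_C(x)^z\Big|\le3\varepsilon\sum_{x\in X}g_C(x)^z.\tag{7}$$

We first show that each component $Z$ keeps its mass. Take optimal centers for $X$, drop any that serve no point, and move those that serve $Z$ by $h/2$ along the last axis. For this $C$, we have $g_C\in[h/2,h/2+1]$ on $Z$ and $g_C\le1$ elsewhere on $X$. So $(2g_C/h)^z$ is within $O(1/h)=O(\varepsilon/n)$ of the indicator of $Z$. Then (7) gives $w(Z)=(1\pm O(\varepsilon))|Z|$.

Now let $C\subset\mathbb R^D$ be any set of at most $k_0$ centers. Call a component *remote* if its distance from $C$ is at least $Nh/\varepsilon$. On the other components, $\mathrm{dist}(\cdot,C)\le R$, so $g_C=\mathrm{dist}(\cdot,C)$ there.

On a remote component, both $g_C$ and $\mathrm{dist}(\cdot,C)$ are $1$-Lipschitz and at least $Nh/\varepsilon$. So each is constant up to a factor $1+\varepsilon$. Since the component keeps its mass, $w$ preserves the sums of their $z$-th powers over it up to a factor $1\pm O(\varepsilon)$.

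As $g_C\le\mathrm{dist}(\cdot,C)$, replacing $g_C$ by $\mathrm{dist}(\cdot,C)$ changes the left side of (7) by $O(\varepsilon)\,\mathrm{cost}(X,C)$. The right side of (7) is at most $3\varepsilon\,\mathrm{cost}(X,C)$, which proves the lemma. $\square$
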